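\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\e{\epsilon}
\def\PP{\mathbf{P}}
\def\A{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{On near-optimality of the Viterbi alignment for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the misclassification rate $R_v$ of the Viterbi alignment of a
finite-state hidden Markov model with the smallest possible rate $R$. We show
that a bound $R_v\le CR$ holds for all emission distributions, and all
transition matrices near a given one, if and only if that matrix is
non-catastrophic. This condition allows zero transitions. When it fails, $R$
can tend to zero while $R_v$ does not. If all transition probabilities are at
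least $\e$, the ratio of the expected risks is $O(\e^{-1/2})$ for every sample
size. With three or more states this order is attained.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent Consider a stationary Markov chain $Y=\{Y_t\}_{t\in\mathbb Z}$ on
$S=\{1,\ldots,K\}$, $K\ge2$, with irreducible transition matrix $P$ and
stationary law $\pi$. Given $Y$, the observations $X=\{X_t\}_{t\in\mathbb Z}$
are independent, and $X_t$ has density $f_{Y_t}$ with respect to a measure
$\mu$ on an arbitrary measurable space. The pair $(Y,X)$ is a {\it hidden
Markov model} (HMM) with {\it emission densities} $f_1,\ldots,f_K$. We write
$x_s^t=(x_s,\ldots,x_t)$ and $x^n=x_1^n$. For background, see \citet{CMR}.

In {\it segmentation} one estimates $Y^n$ from $X^n$. The {\it risk} of a
classifier $g$ is its expected proportion of errors,
$$R(g,x^n)=\frac1n\sum_{t=1}^n\PP\big(Y_t\ne g_t(x^n)\,|\,X^n=x^n\big).$$
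The minimal risk $R(x^n)$ is attained by the {\it pointwise maximum a
posteriori} (PMAP) alignment, which maximizes each smoothing probability
$\PP(Y_t=\cdot\,|X^n=x^n)$. By L\'evy's martingale convergence theorem,
$$ER(X^n)\to R:=1-E\max_i\PP(Y_0=i|X).$$
\citet{L11} proved that $R(X^n)\to R$ a.s.\ under a cluster assumption {\bf A},
which holds, for example, if $P$ is positive, or if $P$ is aperiodic and all
$f_i$ are positive. The classifier most used in practice, however, is the {\it
Viterbi alignment} $v$, the path of largest posterior probability. Under {\bf A}
and a further condition, $R(v,X^n)$ converges a.s.\ to a constant $R_v$
\citep{Cal,LK10,KL12}. We shall not assume that this limit exists, and put
$$R_v^+:=\limsup_n ER(v,X^n),\qquad R_v^-:=\liminf_n ER(v,X^n).$$

Trivially $R\le R_v^-$. The subject of this paper is the opposite inequality.
If a model can be segmented accurately, does the Viterbi alignment segment it
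accurately, and at the same rate? The gap between the two alignments has
motivated several alternative decoders \citep{KL13,LK14}, but we know of only
two kinds of bounds for it. For a fixed intersymbol-interference channel with
Gaussian noise, \citet{F72a,F72b} gave an upper bound for the Viterbi error
rate and a lower bound for the optimal one, which differ by a constant factor
at low noise; see also \citet{Ver}. These bounds use the form of the Gaussian
tail. For general emissions and $\min P(i,j)\ge\e$, \citet[Prop.~2.1]{KL13}
showed that each Viterbi state has posterior probability at least $\e^4/K$,
which gives $R_v^+\le K\e^{-4}R$. They also showed that there may be no such
pointwise bound when $P$ has zeros.

To state our answer, call a model {\it diamond-free} if, for all $s<t$, the
states $Y_s,Y_t$ and the observations $X_{s+1}^t$ a.s.\ determine $Y_s^t$. Call
$P$ {\it catastrophic} if some emission densities make the model diamond-free
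and yet give $R>0$. The two names are borrowed from symbolic dynamics
\citep{LM} and from convolutional coding, where the analogous phenomenon was
studied by \citet{MS}. Our first main result, Theorem~\ref{main}, says that if
$P$ is not catastrophic, then
\begin{equation}\label{intro1}
R_v^+\le C\,R
\end{equation}
with one constant $C$ for all emission distributions, on all observation
spaces, and for all transition matrices in a neighbourhood of $P$.
Theorem~\ref{converse} is the converse: near a catastrophic matrix there are
models with $R$ arbitrarily small and $R_v^-$ bounded away from zero. So there
is no intermediate behaviour, such as a worst case of order $R\log(1/R)$ or
$\sqrt R$. Proposition~\ref{criteria} gives criteria that can be checked from
$P$. They cover the counterexample of \citet{KL13}, and almost every matrix
with any prescribed irreducible zero pattern and positive diagonal.

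The constant in (\ref{intro1}) comes from a compactness argument. For positive
matrices we find its worst-case order. Our second main result,
Theorem~\ref{positive}, says that if $\min P(i,j)\ge\e$, then for all emissions
and all $n$
$$ER(v,X^n)\le 140\,K^{3/2}\e^{-1/2}\,ER(X^n),$$
and that the order $\e^{-1/2}$ cannot be improved for any $K\ge3$.

Two standard tools of coding theory are used below: the Bhattacharyya bound on
pairs of paths \citep{Vit}, and lower bounds on $R$ obtained by revealing part
of $Y$ \citep{F72b}. The difficulty is that the Viterbi path may beat every
competitor and still be far less probable than all of them together, so that a
Viterbi error need not indicate any posterior uncertainty at that time. We deal
with this by deleting a stretch of time from a long Viterbi error. In the
shortened sequence the wrong path typically wins by so large a margin that the
optimal classifier is misled too.

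\section{Comparison of the asymptotic risks}

\subsection{Preliminaries}

\noindent The {\it weight} of a path $y=(y_s,\ldots,y_t)$ on $[s,t]$ is
$$W(y):=\prod_{u=s+1}^tP(y_{u-1},y_u)f_{y_u}(x_u).$$
Integrals of weights are taken over $x_{s+1}^t$ with respect to the product of
copies of $\mu$. Inside probabilities, $x$ is replaced by $X$. Two paths {\it
meet} at $u$ if they have the same state at $u$, and are {\it disjoint} if they
never meet. A path is {\it optimal} if its weight is positive and it is the
lexicographically first path of maximal weight among those with the same two
endpoints. Every segment of an optimal path is optimal. Ties in the Viterbi
alignment are also broken lexicographically, so it is an optimal path.
(Ordering the paths from the last coordinate would serve equally well.)

Let $D(s,t)$ be the event that $Y_s^t$ is not optimal. It increases with the
interval $[s,t]$. Given $X$ and the states outside $(s,t)$, the law of $Y_s^t$
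is proportional to $W$. Hence the optimal path is at least as likely to equal
$Y_s^t$ as the path obtained by maximizing each $\PP(Y_u=\cdot\,|X)$, $s<u<t$.
Thus
\begin{equation}\label{defect}
\PP(D(s,t))\le(t-s)R.
\end{equation}

For $\theta\in\{0,\frac12,1\}$, define a matrix indexed by $S\times S$:
$$H_\theta\big((i,j),(k,l)\big):=\int_{\{aa'>0\}}a^{1-\theta}(a')^{\theta}\,d\mu,
\qquad a=P(i,k)f_k,\quad a'=P(j,l)f_l.$$
All entries are at most 1. The three matrices are positive in the same places,
which form the edges of the {\it pair graph}. The product of the entries of
$H_\theta$ along a pair of paths $(y,z)$ is the integral of
$W(y)^{1-\theta}W(z)^\theta$ over $\{W(y)W(z)>0\}$. Let
$$\sigma_h:=\sum_{y,z\text{ disjoint on }[0,h]}\int\sqrt{W(y)W(z)}.$$
This is the sum of the entries of the $h$-th power of the restriction of
$H_{1/2}$ to the pairs $i\ne j$. So $\sigma_{h+h'}\le\sigma_h\sigma_{h'}$, and
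either $\sigma_h\ge1$ for all $h$ or $\sigma_h\to0$ geometrically.

If $W(z)\ge e^{-d}W(y)$, then $W(y)\le e^{d/2}\sqrt{W(y)W(z)}$. This gives the
Bhattacharyya bound: for any family $\mathcal F$ of pairs of paths on $[s,t]$,
\begin{equation}\label{bhat}
\PP\big(\exists z:\ (Y_s^t,z)\in\mathcal F,\ W(z)\ge e^{-d}W(Y_s^t)\big)
\le e^{d/2}\sum_{(y,z)\in\mathcal F}\int\sqrt{W(y)W(z)}.
\end{equation}

\subsection{A bound for a single model}

\begin{proposition}\label{key}
Suppose that $\min_i\pi(i)\ge\pi_*>0$ and $\sigma_h\le c_0e^{-2\gamma h}$ for
all $h\ge0$, where $\gamma>0$. Then $R_v^+\le CR$, where $C$ depends only on
$K,\pi_*,c_0$ and $\gamma$.
\end{proposition}

\begin{proof}
Below, $C$ denotes constants depending only on these four quantities. We may
assume that $R$ is below a small constant of this kind. Let $G(s,t)$ be the
event that some path $z$ on $[s,t]$ does not meet $Y$ in $(s,t)$ and has
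$W(z)\ge e^{-\gamma(t-s)}W(Y_s^t)$. By (\ref{bhat}), for $h\ge2$,
\begin{equation}\label{G}
\PP(G(0,h))\le K^4\sigma_{h-2}\,e^{\gamma h/2}\le Ce^{-\gamma h}.
\end{equation}
If $R>0$, fix an integer $L\le C\log(1/R)$ such that
$\sum_{h>L}h\,\PP(G(0,h))\le R$.

{\it Step 1: the infinite alignment.} An {\it excursion} on $[a,b]$, where
$b-a\ge2$, is an optimal path that meets $Y$ at $a$ and $b$ only. Its existence
implies both $D(a,b)$ and $G(a,b)$. Call $t$ a {\it cut} if there is no
excursion with $a<t<b$. If $R=0$, then a.s.\ every $t$ is a cut. Otherwise
$$\PP(0\text{ is not a cut})\le\PP(D(-L,L))+R\le(2L+1)R<1.$$
By ergodicity, there are infinitely many cuts in both directions. An optimal
path that meets $Y$ before and after a cut meets it at the cut. Let $V$ be
obtained by joining the values of $Y$ at consecutive cuts by optimal paths. The
optimal path joining $Y$ at any two cuts is then a segment of $V$. So all
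finite segments of $V$ are optimal, and $(V,Y)$ is stationary.

Let $v=v(X^n)$ and $m=\lfloor\sqrt n\rfloor$. Suppose that $v$ first meets $Y$
at $t>m$, where $t=n$ if it never does. Replacing $v$ by $Y$ on $[1,t]$ cannot
increase its posterior probability. As in (\ref{bhat}), this event has
probability at most $K^2\sigma_{t-2}$. If $v$ last meets $Y$ at $s<n-m$, then
$G(s,n)$ occurs. Hence, with probability tending to one, $v$ meets $Y$ in
$[1,m]$ and in $[n-m,n]$, and there are cuts in $(m,2m]$ and in $[n-2m,n-m)$.
In that case $v=V$ on $[2m,n-2m]$. Therefore
$$R_v^+=R_v^-=R_v:=\PP(V_0\ne Y_0).$$
This settles the case $R=0$, so let $R>0$ from now on.

{\it Step 2: the true path is almost optimal.} Let
$D_2:=\bigcup_{|u|<L}\big(D(-L,u)\cap D(u,L)\big)$. The two events in each
intersection are independent given $Y_u$. By (\ref{defect}),
\begin{equation}\label{two}
\PP(D_2)\le 2L(2LR)^2/\pi_*\le CR.
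\end{equation}
Call a path $y$ on $[a,b]$ {\it almost optimal} if $y_a^u$ and $y_{u+1}^b$ are
optimal for some $a\le u<b$. For given observations and endpoints there are at
most $K^2(b-a)$ such paths. Outside $D_2$, every $Y_a^b$ with
$-L\le a<b\le L$ is almost optimal: take the largest $u<b$ for which $Y_a^u$ is
optimal.

{\it Step 3: exchanging two paths.} A {\it left ray} at $(s,j)$ is a sequence
$(z_u)_{u\le s}$ with $z_s=j$ that meets $Y$ infinitely often and has all its
finite segments optimal. Two left rays at $(s,j)$ meet $Y$ at all sufficiently
early cuts, so they coincide. We discard the null set where uniqueness fails.
The left ray, and its existence, depend only on $(X_u,Y_u)_{u\le s}$. {\it
Right rays} are defined symmetrically and depend only on $(X_u,Y_u)_{u>s}$.
Changing finitely many states of $Y$ does not change any ray.

Fix $i\ne j$. Let $\A$ be the event that $Y_0=i$ and both rays at $(0,j)$
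exist. On $\A$, let $z$ be the union of these rays, let $a<0<b$ be the times
closest to 0 at which $z$ meets $Y$, and put
$$\lambda:=b-a,\qquad \Delta:=\log\frac{W(z_a^b)}{W(Y_a^b)}.$$
Let $Y'$ be $Y$ with $Y_a^b$ replaced by $z_a^b$. Suppose that
$\A'\subset\A$ and that, for every $(x,y')$, the sum of $1\wedge e^{-\Delta}$
over all $(x,y)\in\A'$ that are mapped to $(x,y')$ is at most $c$. Then
\begin{equation}\label{swap}
E[1\wedge e^\Delta;\A']\le(1+c)R.
\end{equation}
Indeed, let $g$ maximize $\PP(Y_0=\cdot\,|X)$. The event $\{g\ne i\}$
contributes at most $R$. On $\{g=i\}$, write
$1\wedge e^\Delta=e^\Delta(1\wedge e^{-\Delta})$. For fixed $a,b$, condition on
$X$ and the states outside $(a,b)$. The factor $e^\Delta$ turns the conditional
probability of $Y_a^b$ into that of $z_a^b$. Summing over $a,b$, we find that
the contribution is at most $c\,\PP(Y_0=j,\,g=i)\le cR$.

Call a configuration in $\A$ {\it clean} if the two rays at $(0,i)$ exist and
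agree with $Y$ on $[a,b]$. Then $a$ and $b$ are the times closest to 0 at which
the rays at $(0,i)$ meet those at $(0,j)$. All four rays are determined by
$(X,Y')$, so $(X,Y')$ has at most one clean preimage, and (\ref{swap}) gives
\begin{equation}\label{clean}
E[1\wedge e^\Delta;\A,\text{ clean}]\le2R.
\end{equation}
Next let $M:=8K^2$ and $\kappa:=\gamma/(2M)$. For the event that
$\Delta\ge\kappa\lambda$ and $Y_a^b$ is almost optimal, we can take
$c=\sum_{k\ge2}K^2k^2e^{-\kappa k}$ in (\ref{swap}). Together with
(\ref{two}), this gives
\begin{equation}\label{margin}
\PP(\A,\ \Delta\ge\kappa\lambda,\ \lambda\le L)\le CR.
\end{equation}
Finally, if $V_0=Y_0=i$, then the two halves of $V$ are the rays at $(0,i)$. So
for every $k$,
\begin{equation}\label{unclean}
\PP(\A,\text{ not clean},\ \lambda\le k)\le\PP(V_{-k}^k\ne Y_{-k}^k)\le(2k+1)R_v.
\end{equation}

{\it Step 4: shortening an excursion.} If $V_0\ne Y_0$, then $V$ contains an
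excursion around 0. Let $\lambda^*$ be its length, and let $\ell_0\ge2$ be a
power of two. The case $\lambda^*<M\ell_0$ has probability at most $2M\ell_0R$
by (\ref{defect}). The case $\lambda^*>L$ has probability at most $R$. In the
remaining case, $M\ell\le\lambda^*<2M\ell$ for a power of two $\ell\ge\ell_0$.
The interior of the excursion then contains $2K^2+1$ consecutive multiples of
$\ell$ from $[-2K^2\ell,2K^2\ell]$. At three of them, $(Y,V)$ takes the same
value $(i,j)$. Outside $D_2$, the path $Y$ is optimal on one of the two
intervals between these three times. Call this interval $[s,t]$, and note that
$\ell\le h:=t-s\le\lambda^*/4$.

Now delete the times $s+1,\ldots,t$ and join the remaining two parts of
$(X,Y)$, placing the junction at time 0. The parts of $V$ up to $s$ and from
$t$ on are rays at $(s,j)$ and $(t,j)$. So the shortened configuration belongs
to
$$\A_\ell:=\A\cap\{M\ell/2\le\lambda<2M\ell,\ \lambda\le L\}.$$
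Since the excursion is optimal, the value $\Delta$ of the shortened
configuration satisfies $W(V_s^t)\ge e^{-\Delta}W(Y_s^t)$.

For fixed $s,t,i$, and given $Y_s=Y_t=i$, the deleted part is independent of
the shortened configuration, and the latter has the law of $(X,Y)$ given
$Y_0=i$. Hence the event just described has, for fixed $\ell,s,t,i,j$,
probability at most $E[\Gamma_h(\Delta);\A_\ell]$. Here $\Gamma_h(d)$ is the
probability, given $Y_0=i$, that $Y_h=i$, that $Y_0^h$ is optimal, and that
some path $z$ from $j$ to $j$, disjoint from $Y_0^h$, has
$W(z)\ge e^{-d}W(Y_0^h)$. For given observations there is at most one optimal
path from $i$ to $i$, so
$$\Gamma_h(d)\le e^d\int\sum_{z:\,z_0=z_h=j}W(z)\le e^d.$$
Also $\Gamma_h(d)\le Ce^{-\gamma\ell}$ for $d\le\gamma\ell$, by (\ref{G}).
Therefore
$$E[\Gamma_h(\Delta);\A_\ell]\le E[1\wedge e^\Delta;\A_\ell,\text{ clean}]
+\PP(\A_\ell,\ \Delta>\gamma\ell)+Ce^{-\gamma\ell}\,\PP(\A_\ell,\text{ not clean}).$$
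For each $\ell$ there are at most $C$ choices of $(s,t,i,j)$. For given $i,j$,
a configuration lies in at most two of the events $\A_\ell$. On $\A_\ell$, the
inequality $\Delta>\gamma\ell$ implies $\Delta\ge\kappa\lambda$. Summing, and
using (\ref{two}) and (\ref{clean})--(\ref{unclean}), we get
$$R_v\le(2M\ell_0+C)R+CR_v\sum_{\ell\ge\ell_0}\ell e^{-\gamma\ell},$$
with $C$ independent of $\ell_0$. Choose $\ell_0$ so large that the last term
is at most $R_v/2$.
\end{proof}

\subsection{Non-catastrophic matrices}

\noindent In terms of weights, a model is diamond-free if $W(y)W(z)=0$ a.e.\
whenever $y\ne z$ have the same endpoints. Equivalently, no path in the pair
graph leaves the diagonal $\{(i,i):i\in S\}$ and returns to it. In such a
model, for a.e.\ observation sequence, at most $K^2$ paths on an interval have
positive weight. By H\"older's inequality, all entries of all powers of
$H_\theta$ are at most 1. From now on $\pi_*:=\min_i\pi(i)$.

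\medskip
\noindent{\bf Assumption B:} $P$ is not catastrophic. That is, every
diamond-free model with transition matrix $P$ has $R=0$.

\begin{lemma}\label{zero}
In a diamond-free model, $R=0$ if and only if $\sigma_h\to0$.
\end{lemma}

\begin{proof}
Estimate $Y_0$ by a path of maximal weight on $[-h,h]$. Two paths of positive
weight that differ at 0 are disjoint on $[-h,0]$ or on $[0,h]$. So (\ref{bhat})
gives $R\le2K^2\sigma_h$.

Conversely, let $p(x)$ be the density of $X_{-h+1}^h$, and let
$r(x):=1-\max_i\PP(Y_0=i|X_{-h+1}^h=x)$. If $y_0\ne z_0$, then $W(y)$ and
$W(z)$ are both at most $p/\pi_*$, and one of them is at most $pr/\pi_*$. Hence
$\sigma_{2h}\le K^4\pi_*^{-1}\int p\sqrt r\le K^4\pi_*^{-1}(\int pr)^{1/2}$.
By L\'evy's theorem, $\int pr\to R$.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf B}. Then there are $C<\infty$ and a neighbourhood of $P$ such that
$R_v^+\le CR$ for every HMM with transition matrix in that neighbourhood,
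whatever its emission distributions.
\end{theorem}

\begin{proof}
Otherwise there are models with transition matrices $P_n\to P$ such that the
$n$-th model has $R_v^+>nR$, and in particular $R<1/n$. Replace each
observation $x$ by the vector $\xi=(f_i(x)/\sum_kf_k(x))_{i\in S}$. This
changes no posterior probability. The emission densities become the coordinate
functions $\xi\mapsto\xi_i$ on the simplex, with respect to a measure $\mu_n$
of total mass $K$. Along a subsequence, $\mu_n$ converges weakly to some $\mu$,
and $(P,\mu)$ defines a limit model.

Let $y\ne z$ be paths on $[0,h]$ with the same endpoints. They cannot both be
optimal, so in the $n$-th model (\ref{defect}) gives
$$\pi_n(y_0)\int W(y)\wedge W(z)\le h/n.$$
The integrands are continuous and converge uniformly, and $\pi_n\to\pi$. Hence
the limit model is diamond-free. By {\bf B} and Lemma~\ref{zero}, it has
$\sigma_{h_0}<1/2$ for some $h_0$. The entries of $H_{1/2}$ converge, so the
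same is true of the $n$-th model for all large $n$ in the subsequence. By
submultiplicativity, these models satisfy the hypotheses of
Proposition~\ref{key} with common constants. This contradicts $R_v^+>nR$.
\end{proof}

To verify {\bf B}, and to prove its necessity, we need the structure of the
pair graph of a diamond-free model. The diagonal is one of its communicating
classes. Call a class {\it critical} if the restriction of $H_{1/2}$ to it has
spectral radius 1. The diagonal is critical, because $H_{1/2}$ equals $P$
there. By Lemma~\ref{zero}, $R>0$ if and only if there is a critical class off
the diagonal.

\begin{lemma}\label{classes}
In a diamond-free model the following statements hold.
\begin{itemize}
\item[(i)] If $H_0$ has spectral radius 1 on two distinct classes, then neither
class leads to the other.
\item[(ii)] On a critical class $\mathcal C$, the matrix $H_0$ has spectral
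radius 1. There is a function $\chi>0$ on $\mathcal C$ such that, for every
pair of paths $(y,z)$ on $[s,t]$ that stays in $\mathcal C$,
\begin{equation}\label{cobound}
\frac{W(z)}{W(y)}=\frac{\chi(y_t,z_t)}{\chi(y_s,z_s)}
\quad\text{a.e.\ on }\{W(y)W(z)>0\}.
\end{equation}
\item[(iii)] Call $z$ a partner of $y$ if $W(z)>0$ and $(y,z)$ stays in the
critical class $\mathcal C$. For every $h$, the path $Y_0^h$ has a partner with
probability at least $\pi_*/K^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise some entry of $\sum_hs^hH_0^h$ would grow at least like
$(1-s)^{-2}$ as $s\uparrow1$. This is impossible, since the powers of $H_0$ are
bounded.

(ii) Restrict the three matrices to $\mathcal C$. Let $r_0,r_1$ be positive
right Perron vectors of $H_0,H_1$, with eigenvalues $\rho_0,\rho_1\le1$. By the
Cauchy--Schwarz inequality,
$H_{1/2}\sqrt{r_0r_1}\le\sqrt{\rho_0\rho_1}\sqrt{r_0r_1}$ coordinatewise.
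Multiplying by the left Perron vector of $H_{1/2}$ shows that $\rho_0=\rho_1=1$
and that equality holds in every coordinate. With $a,a'$ as in the definition
of $H_\theta$, equality means that
$a\,r_0(k,l)/r_0(i,j)=a'\,r_1(k,l)/r_1(i,j)$ a.e.\ on $\{aa'>0\}$. Take
$\chi=r_0/r_1$ and multiply along the paths.

(iii) By (ii), the entries of every power of the restricted $H_0$ sum to at
least 1. So the expected number of partners is at least $\pi_*$, and their
number is at most $K^2$.
\end{proof}

\begin{proposition}\label{criteria}
\begin{itemize}
\item[(i)] If any two rows of $P$ are positive in a common column, then {\bf B}
holds.
\item[(ii)] An invertible $P$ is catastrophic if and only if, for some function
$\psi$ on $S$, the model $X_t=\psi(Y_t)$ is diamond-free and has a critical
class off the diagonal.
\item[(iii)] Let $P$ be invertible and $P(i,i)>0$ for some $i$. Suppose that
$P(j_1,j_2)\cdots P(j_k,j_1)\ne P(i,i)^k$ for all $k\ge1$ and all distinct
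$j_1,\ldots,j_k\ne i$. Then {\bf B} holds.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $P$ is catastrophic. Take a diamond-free model with a critical
class $\mathcal C$ off the diagonal. Let $\mathcal N$ be the set of pairs that
do not lead to the diagonal. By Lemma~\ref{classes},
$\mathcal C\subset\mathcal N$. Under the condition in (i), $\mathcal N$ is
empty, which proves (i).

(ii) The ``if'' part is Lemma~\ref{zero}. For the other part, we first find two
initial laws that cannot be told apart; \citet{CK} use a related idea for
labelled Markov chains. Let $\mathcal K$ be the compact set of pairs
$(\alpha,\alpha')$ of laws on $S$ with
$\mathrm{supp}\,\alpha\times\mathrm{supp}\,\alpha'\subset\mathcal N$. Let
$p_\alpha$ be the density of $X^h$ when $Y_0\sim\alpha$, and put
$a_h:=\max_{\mathcal K}\int\sqrt{p_\alpha p_{\alpha'}}\le1$. Almost everywhere
on $\{p_\alpha p_{\alpha'}>0\}$, the two conditional laws of $Y_h$ given $X^h$
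again form a pair in $\mathcal K$. So $a_{h+h'}\le a_ha_{h'}$. Taking point
masses at a pair in $\mathcal C$ shows that $\inf_ha_h>0$, because
$\mathcal C$ is critical and at most $K$ paths from a given state have positive
weight. Hence $a_h=1$ for all $h$. By compactness, some
$(\alpha,\alpha')\in\mathcal K$ give the same law to $X_1,X_2,\ldots$.

Let $\Phi_A$ be the diagonal matrix with entries $\int_Af_i\,d\mu$. We have
shown that $(\alpha-\alpha')F\mathbf 1=0$ for every $F$ in the algebra
generated by $I$ and the matrices $P\Phi_A$. This algebra contains $P$, hence
$P^{-1}$, hence every $\Phi_A$. It therefore contains the diagonal projections
onto the level sets of $\psi$, where $\psi(i)$ is the emission distribution of
state $i$. So $\alpha$ and $\alpha'$ give the same law to
$\psi(Y_1),\psi(Y_2),\ldots$. The pair graph of the model $X_t=\psi(Y_t)$ is a
subgraph of the original one. Thus this model is diamond-free, and its pairs of
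paths starting in $\mathcal N$ are disjoint. In this model
$1=\int\sqrt{p_\alpha p_{\alpha'}}\le\sigma_h$ for all $h$, so there is a
critical class off the diagonal.

(iii) Take $\psi$ as in (ii). The chain $Y$ a.s.\ contains arbitrarily long
runs of the state $i$. By Lemma~\ref{classes}(iii), the constant path at $i$ of
any length has a partner. A long partner contains a cycle
$j_1,\ldots,j_k,j_1$ of distinct states other than $i$. By (\ref{cobound}), the
weight of this cycle is $P(i,i)^k$, a contradiction.
\end{proof}

For invertible $P$, part (ii) is a finite test, with one computation for each
partition of $S$. Fix an irreducible zero pattern that has a positive diagonal
entry and admits an invertible matrix. By (iii), Lebesgue-almost every
transition matrix with that pattern satisfies {\bf B}.

For a catastrophic matrix, let $Y$ move one step around a cycle of four states
with probability $a\in(0,\frac12)$, and stay put otherwise. Observing the
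parity of the state gives a diamond-free model with $R=1/2$. Examples of this
kind are well known in filtering \citep{Kai,BCL}. By (iii), changing $a$
slightly in one row restores {\bf B}.

\subsection{Necessity of the assumption}

\noindent For a path $z$ on $[1,h]$, put $w(z):=\pi(z_1)f_{z_1}(X_1)W(z)$. The
next lemma says that a competitor of the true path is either comparable to it
or negligible.

\begin{lemma}\label{gap}
Consider a diamond-free model and let $\zeta>0$. There is $\eta>0$ such that,
for all large $h$, with probability at least $1-\zeta$ every path $z$ on
$[1,h]$ satisfies $w(z)/w(Y^h)\in[0,e^{-\sqrt h}]\cup[\eta,1/\eta]$.
\end{lemma}

\begin{proof}
Consider only paths with $w(z)>0$. Let $p\to p'$ be an edge of the pair graph
between distinct classes. The expected number of $z$ for which $(Y^h,z)$ takes
this edge from time $t$ to $t+1$ is at most
$\sum_{q}H_0^{t-1}(q,p)\cdot\sum_{q}H_0^{h-t-1}(p',q)$. Both sums are bounded.
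By Lemma~\ref{classes}(i), at least one of them decays geometrically in its
exponent. So there is $m$, independent of $h$, such that with probability at
least $1-\zeta/3$ each pair $(Y^h,z)$ stays in one class during $[m,h-m]$.

The $2m$ factors of $w(z)/w(Y^h)$ that belong to times outside $(m,h-m]$ are
a.s.\ positive and finite. By stationarity, there is $\eta'>0$ such that, with
probability at least $1-\zeta/3$, their product lies in $[\eta',1/\eta']$ for
all $z$. If the class is critical, the product of the remaining factors is
bounded above and below by (\ref{cobound}). For the other classes, (\ref{bhat})
shows that it is at most $e^{-2\sqrt h}$ for all $z$, with probability tending
to one.
\end{proof}

\begin{theorem}\label{converse}
Suppose that {\bf B} fails. Then there are HMMs with transition matrices
$$P_N(i,j)=(1-1/N)P(i,j)+\pi(j)/N$$
for which $R\to0$ and $\liminf R_v^->0$ as $N\to\infty$.
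\end{theorem}

\begin{proof}
Fix a diamond-free model with matrix $P$ and a critical class $\mathcal C$ off
the diagonal. Throughout, $W$ refers to this model. Put $\delta=1/N$. The chain
with matrix $P_N$ moves according to $P$, except that at each time, with
probability $\delta$, there is a {\it reset} and the new state is drawn from
$\pi$.

The new observation consists of the old one, $X_t$, and a conditionally
independent {\it label}. The label is blank with probability $1-q$. Otherwise
it is, with equal probabilities, either $Y_t$ or a uniformly chosen state. Here
$q=m_N/N$, where $m_N\to\infty$ slowly. Each non-blank label changes the ratio
of two path weights by a factor of at most $K+1$.

{\it Step 1: $R\to0$.} Let $h=\lceil N/\sqrt{m_N}\rceil$. Among the at most
$K^2$ paths on $[-h,h]$ with $W>0$, choose one that agrees with the most
labels. If there is no reset in $(-h,h]$, the true path is a candidate, and
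every candidate that differs from it at 0 differs at $h$ or more times. Given
$X$ and $Y$, these times contribute independent terms to the candidate's lead
over $Y$, each with mean $-q/2$ and variance at most $q$. By Chebyshev's
inequality, $R\le2h/N+4K^2/(qh)\to0$.

{\it Step 2: paths that use resets are too light.} Let
$\omega=(Y_0,X^{2N},Y_{2N})$. For $u\subset\{1,\ldots,2N\}$, let $Q_u$ be the
law given that the resets in $[1,2N]$ occur exactly at $u$. Let $W_u(y)$ be
$W(y)$ with $P(y_{t-1},y_t)$ replaced by $\pi(y_t)$ for $t\in u$. Let
$\Lambda_u(\omega)$ be the sum of $W_u(y)$ over the paths from $Y_0$ to
$Y_{2N}$. Then $\pi(Y_0)\Lambda_u$ is the density of $\omega$ under $Q_u$. We
claim that
\begin{equation}\label{light}
\max_{u\ne\emptyset}\ \delta^{|u|}\Lambda_u/\Lambda_\emptyset\to0
\quad\text{in }Q_\emptyset\text{-probability}.
\end{equation}
For $\tau>0$ and $|u|=k$,
\begin{equation}\label{change}
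Q_\emptyset(\delta^k\Lambda_u>\tau\Lambda_\emptyset)
=E_{Q_u}\big[\Lambda_\emptyset/\Lambda_u;\ \Lambda_\emptyset/\Lambda_u<\delta^k/\tau\big]
\le\delta^k/\tau.
\end{equation}
The sum over $|u|=k$ is at most $2^k/(k!\,\tau)$, which is summable in $k$. For
fixed $k$, all but $o(N^k)$ sets $u$ cut $[0,2N]$ into $k+1$ pieces of length
at least $\sqrt N$. So it suffices to show that the probability in
(\ref{change}) is $o(\delta^k)$, uniformly over such $u$.

Under $Q_u$, the pieces are independent stationary samples of the original
model. With probability at least $1-(k+1)\zeta$, the conclusion of
Lemma~\ref{gap} holds on all of them. Then
$1\le\Lambda_u/W_u(Y_0^{2N})\le(K^2/\eta)^{k+1}$. Moreover, $\Lambda_\emptyset$
is either zero or the weight of a single path. In the latter case,
$\Lambda_\emptyset/W_u(Y_0^{2N})$ is a product of $k+1$ ratios of the kind
considered in Lemma~\ref{gap}, times $k$ factors $P(i,j)/\pi(j)>0$. Hence
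$\Lambda_\emptyset/\Lambda_u$ is either at least $c$ or at most
$c^{-1}\exp(-N^{1/4})$, where $c>0$ does not depend on $N$ or $u$. For large
$N$, the probability in (\ref{change}) is therefore at most
$(k+1)\zeta\delta^k/\tau+c^{-1}\exp(-N^{1/4})$. Since $\zeta$ is arbitrary,
(\ref{light}) follows.

Thus there are $\tau_N\to0$ such that the set $\Omega_N$ where
$\Lambda_\emptyset>0$ and the maximum in (\ref{light}) is at most $\tau_N$
satisfies $Q_\emptyset(\Omega_N)\to1$. Let $m_N$ grow so slowly that
$(K+1)^{4m_N}\tau_N\to0$. For $\omega\in\Omega_N$, let $y(\omega)$ be the
unique path from $Y_0$ to $Y_{2N}$ with $W>0$. Apart from the labels, the
weight of a path $z$ on $[0,2N]$ in the new model is within a constant factor
of $\delta^{|u|}W_u(z)$, where $u=\{t:P(z_{t-1},z_t)=0\}$. This is because
$P_N(i,j)=P(i,j)(1+O(1/N))$ whenever $P(i,j)>0$. So, for large $N$, the path
$y(\omega)$ is optimal in the new model, provided that at most $4m_N$ labels in
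$[1,2N]$ are non-blank. This last event is independent of $(X,Y)$ and has
probability at least $1/2$.

{\it Step 3: two resets can go unnoticed.} By Lemma~\ref{classes}(iii), the set
$\Omega_N'$ of those $\omega\in\Omega_N$ for which $y(\omega)$ has a partner
$z$ satisfies $Q_\emptyset(\Omega'_N)\ge\pi_*/(2K^2)$ for large $N$. For
$1\le s\le N<t\le2N$, replace $y(\omega)$ by $z$ on $[s,t-1]$. The resulting
path has the same endpoints as $y(\omega)$ and differs from it at $N$. By
(\ref{cobound}), its $W_{\{s,t\}}$-weight is at least $c_1W(y(\omega))$, where
$c_1=\pi_*^2\min\chi/\max\chi$. Summing over the $N^2$ reset sets $\{s,t\}$, we
get in the new model
$$\PP\big(\omega\in\Omega_N,\ Y_N\ne y_N(\omega)\big)
\ge N^2\delta^2(1-\delta)^{2N}c_1Q_\emptyset(\Omega_N').$$
So, with probability at least some $c_2>0$ independent of $N$, the optimal path
from $Y_0$ to $Y_{2N}$ misses $Y_N$. When this event, shifted by $t$, occurs,
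the Viterbi alignment cannot agree with $Y$ at all three times $t$, $t+N$ and
$t+2N$. Averaging over $t$ gives $R_v^-\ge c_2/3$.
\end{proof}

The matrices $P_N$ are positive, so these models satisfy {\bf A}. We do not
claim that the perturbation of $P$ can always be avoided, but sometimes it can.
Let $Y_t=(U_{t-1},U_t)$, where the $U_t$ are independent fair bits. Observe the
parity of $U_{t-1}+U_t$, flipped with probability $1/N$, together with a label
as above, with $m_N=\sqrt{\log N}$. Step~1, with flips in place of resets,
gives $R\to0$. With probability tending to $e^{-2}$, there are exactly two
flips in $[1,2N]$, at times $s\le N<t<2N$. Complementing $U_s,\ldots,U_{t-1}$
then gives a path from $Y_0$ to $Y_{2N}$ that fits all observed parities and
misses $Y_N$. Every other path with these endpoints loses a factor of at least
$N-1$, which $4m_N$ labels cannot make up. So $\liminf R_v^->0$, although the
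transition matrix is fixed and all emission densities are positive.

\section{Risks under positive transitions}

\noindent In this section ties may be broken arbitrarily. Fix $x^n$ of positive
likelihood, and write $p_t(i):=\PP(Y_t=i|x^n)$ and
$\phi_t(i):=\PP(Y_t=i|x^t)$. Let $g$ be the PMAP alignment and
$r_t:=1-p_t(g_t)$, so that $nR(x^n)=\sum_tr_t$. Given $x^m$, the sequence
$Y_m,\ldots,Y_1$ is a Markov chain. Its transition probabilities from time
$t+1$ to time $t$ are
$$B_t(j,i)=\frac{\phi_t(i)P(i,j)}{\sum_k\phi_t(k)P(k,j)},$$
and they do not depend on $m$ \citep[Sec.~3.3]{CMR}. Put
$d_t:=-\log B_t(v_{t+1},v_t)$ for $t<n$, and $d_n:=-\log p_n(v_n)$. For a set
$J$ of times, write $d(J):=\sum_{t\in J}d_t$ and $r(J):=\sum_{t\in J}r_t$.

\begin{lemma}\label{entropy}
$\sum_td_t\le(2+4\log K)\sum_tr_t\le3K\sum_tr_t$.
\end{lemma}

\begin{proof}
The left side is $-\log\PP(Y^n=v|x^n)$. Let $J=\{t:r_t\le1/4\}$. For $s<t$ in
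$J$, we have $\PP(Y_t=g_t|Y_s=g_s,x^n)\ge1-4r_t/3\ge e^{-2r_t}$. By the Markov
property, $Y$ agrees with $g$ on $J$ with posterior probability at least
$e^{-2r(J)}$. This event consists of $K^{n-|J|}$ paths, none more probable than
$v$, and $n-|J|\le4\sum_tr_t$.
\end{proof}

\begin{theorem}\label{positive}
If $P(i,j)\ge\e>0$ for all $i,j$, then for all emission distributions and all
$n$,
\begin{equation}\label{sqrt}
ER(v,X^n)\le140\,K^{3/2}\e^{-1/2}\,ER(X^n).
\end{equation}
For every $K\ge3$ and all small $\e$, there is such a model with
$R_v^-\ge\frac15\e^{-1/2}R>0$.
\end{theorem}

\begin{proof}
Let $\mathcal E:=\{t:p_t(v_t)\le1/(2K)\}$. On $\mathcal E$ we have
$v_t\ne g_t$, and whenever $v_t\ne g_t$ we have $r_t\ge p_t(v_t)$. Hence
\begin{equation}\label{split}
nR(v,x^n)\le2K\sum_tr_t+|\mathcal E|.
\end{equation}
Let $J$ be a maximal interval of $\mathcal E$. Following $v$ backwards from the
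first time after $J$, or from $n$ if $n\in J$, gives
$p_t(v_t)\ge e^{-d(J)}/(2K)$ on $J$. Therefore
\begin{equation}\label{mass}
M(J):=d(J)+2Kr(J)\ge d(J)+|J|e^{-d(J)}\ge1+\log|J|.
\end{equation}

Let $T_t:=\log(\phi_t(v_t)/\phi_t(g_t))$. The likelihoods of $x_{t+1}^n$ given
two values of $Y_t$ differ by a factor of at most $1/\e$. So
$\phi_t(g_t)\ge\e p_t(g_t)\ge\e/K\ge\e^2$. For $t\in\mathcal E$ with $t<n$,
\begin{equation}\label{leave}
B_t(v_{t+1},g_t)\ge\e\,e^{-T_t-d_t},\qquad\text{and hence}\qquad
1+\e\,e^{-T_t}\le e^{d_t}.
\end{equation}
The second inequality holds for $t=n\in\mathcal E$ as well. Thus, on
$\mathcal E$,
\begin{equation}\label{range}
-\log(1/\e)-d_t\le T_t\le2\log(1/\e).
\end{equation}

For $s<t$, let
$$\rho_{s,t}:=\sum_j\phi_t(j)\Big(1-\max_i\PP(Y_s=i|Y_t=j,x^t)\Big),\qquad
Z_{s,t}:=\frac{\rho_{s,t}}{\phi_t(g_t)}.$$
Given $(X^t,Y_t)$, the state $Y_s$ is independent of $X_{t+1}^n$. So
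$E\rho_{s,t}\le Er_s$. Moreover $\rho_{s,t}$ depends only on $x^t$, while
$1/\phi_t(g_t)\le K\sum_{i:\phi_t(i)>0}p_t(i)/\phi_t(i)$ and
$E[p_t(i)|X^t]=\phi_t(i)$. It follows that
\begin{equation}\label{EZ}
EZ_{s,t}\le K^2Er_s.
\end{equation}

We now bound $Z_{s,t}$ from below inside $J$. Let
$\ell:=\lceil\sqrt{K/\e}\,\rceil$ and $I_k:=((k-1)\ell,k\ell]$. Suppose that
$I_{k-2}\cup I_{k-1}\cup I_k\subset J$, and let $h_k$ be the sum of the $d_u$
over these three blocks. Take $s\in I_{k-2}$ and $t\in I_k$, and run the
backward chain from $Y_t=v_t$. It follows $v$ down to $s$ with probability at
least $e^{-h_k}$. For $u\in I_{k-1}$, by (\ref{leave}), it follows $v$ down to
$u+1$ and then moves to $g_u$ with probability at least $\e e^{-T_u-h_k}$.
These events are disjoint. Given any one of them, $Y_s=v_s$ has probability
$$\PP(Y_s=v_s|Y_u=g_u,x^n)\le p_s(v_s)/p_u(g_u)\le1/2.$$
Put $z:=\e\sum_{u\in I_{k-1}}e^{-T_u}$, and note that $z\le e^{h_k}$ by
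(\ref{leave}). So both $Y_s=v_s$ and $Y_s\ne v_s$ have probability at least
$e^{-2h_k}z/2$. The term $j=v_t$ of $\rho_{s,t}$ then gives
$$Z_{s,t}\ge\frac\e2\,e^{-2h_k}\sum_{u\in I_{k-1}}e^{T_t-T_u}.$$
Let $A_k$ be the average of $T$ over $I_k$. For $3\le k\le n/\ell$, let $Z_k$
be the sum of $Z_{s,t}$ over $s\in I_{k-2}$ and $t\in I_k$. If the three blocks
lie in $J$, then Jensen's inequality and $e^a\ge1+a$ give
$$\frac{2Z_k}{\e\ell^3}\ge1+A_k-A_{k-1}-2h_k.$$

The interval $J$ contains $m\ge|J|/\ell-2$ full blocks. If $m\ge3$, sum the
last inequality over the $m-2$ admissible values of $k$. The averages
telescope, and (\ref{range}) gives
$$m-2\le\frac2{\e\ell^3}\sum_{k:\,I_k\subset J}Z_k+3\log(1/\e)+7d(J),$$
where $Z_1=Z_2=0$. By (\ref{mass}), $\log(1/\e)\le2\log\ell\le2M(J)$. Since
$\e\ell^2\ge K$ and $M(J)\ge1$, we obtain
$$|J|\le17\ell M(J)+\frac2K\sum_{k:\,I_k\subset J}Z_k.$$
This also holds if $m\le2$, because then $|J|\le4\ell$. Sum over $J$ and take
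expectations. Lemma~\ref{entropy} gives $\sum_JM(J)\le5K\sum_tr_t$, and
(\ref{EZ}) gives $\sum_kEZ_k\le K^2\ell\sum_tEr_t$. So
$E|\mathcal E|\le87K\ell\sum_tEr_t$. Since $K/\e\ge4$, we have
$\ell\le\frac32\sqrt{K/\e}$, and (\ref{sqrt}) follows from (\ref{split}).

For the lower bound, let all emission distributions be equal. Put
$P(1,2)=2\sqrt\e$ and $P(3,1)=\sqrt\e$. Let all other entries be $\e$, except
$P(3,3)$ and the entries $P(k,1)$, $k\ne3$, which make the row sums equal to
one. The stationarity equations give $\pi(2)\le2\sqrt\e$, $\pi(3)\le\sqrt\e$
and $\pi(k)=\e$ for $k>3$. So $0<R=1-\pi(1)\le4\sqrt\e$ for small $\e$. We have
$P(3,3)>P(1,1)$, and every simple cycle other than these two loops contains a
transition of probability at most $2\sqrt\e$. For small $\e$, the loop at 3 is
therefore the only simple cycle of maximal geometric mean weight. Hence the
Viterbi alignment spends a bounded time outside state 3, and
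$R_v^-=1-\pi(3)\ge4/5$.
\end{proof}

\noindent Thus, for $K\ge3$, no choice of emissions makes the ratio of the
risks worse, in its order in $\e$, than it can be with no information at all.
For $K=2$ we do not determine the best order. If errors are counted with a
pointwise loss that vanishes exactly on correct decisions, all the bounds above
remain true with other constants. In particular, under {\bf B}, in every
low-noise limit the Viterbi risk tends to zero at the same rate as the risk of
the best classifier.

\end{document}
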